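\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Aff}{\mathrm{Aff}}
\newcommand{\optf}{\mathrm{opt}_{\mathrm{fin}}}
\DeclareMathOperator{\mist}{mist}
\DeclareMathOperator{\Ldim}{Ldim}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\SOA}{SOA}

\begin{document}

\title{Finite Information Complexity Costs\\ a Constant Factor in the Mistake Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pradeep, Nachum and Gastpar showed that a class of finite Littlestone dimension $d$ can be learned while revealing a bounded number of bits about the sample. We ask whether the learner that reveals few bits can also be the one that makes few mistakes. On their main example, affine subspaces, every learner of finite information complexity, randomized or not, has mistake bound at least $2d-1$, and this value is attained. We also prove that the loss never exceeds a constant factor. Every class of Littlestone dimension $d$ has a deterministic learner that makes fewer than $13d$ mistakes and reveals $2^{O(d)}$ bits at all sample sizes.
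\end{abstract}

\section{Introduction}

A learning algorithm $\A$ for a class $\HH\subset\{0,1\}^\X$ can be judged by how much it discloses and by how often it errs. Disclosure is measured by
\begin{align}\label{eq:info}
I_\A(m)=\sup_D I(S;\A(S)),
\end{align}
where $S$ consists of $m$ i.i.d.\ examples from a realizable distribution $D$. We say that $\A$ has \emph{finite information complexity} if $\sup_m I_\A(m)<\infty$. Errors are measured by the online mistake bound
\begin{align}\label{eq:mist}
\mist(\A)=\sup_S\sum_{i=0}^{|S|-1}\Pr\big(\A(S[1:i])(x_{i+1})\neq y_{i+1}\big),
\end{align}
where $S=((x_1,y_1),(x_2,y_2),\dots)$ ranges over finite realizable sequences and $S[1:i]$ is its prefix of length $i$. The least mistake bound of a deterministic learner is the Littlestone dimension $d$ of $\HH$~\cite{LD}.

Pradeep, Nachum and Gastpar~\cite{PNG} proved that every class with $d<\infty$ can be PAC learned with finite information complexity. Their theorem links two properties of a class, but the two properties are witnessed by different algorithms. Its strongest conceivable form would provide a single algorithm with $d$ mistakes and finite information complexity. To see how far the theorem can be improved in this direction, we study
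\begin{align}
\optf(\HH)=\inf\Big\{\mist(\A):\ \sup_m I_\A(m)<\infty\Big\}.
\end{align}

The tension is visible for lines in the plane, where $d=2$. After one positive example the natural online learner outputs the indicator of that point, which can reveal arbitrarily many bits. A learner that waits for a second positive example can be made to err three times. One may hope to avoid both problems by hiding the point inside a sparse random hypothesis.

Theorem~\ref{thm:lower} rules out every such attempt, in every dimension. Let $\Aff_d$ be the class of affine subspaces of Littlestone dimension $d$, which is the example singled out in~\cite{PNG}. Together with a matching learner, the theorem gives
\begin{align}
\optf(\Aff_d)=2d-1 .
\end{align}
The lower bound holds for randomized learners, even if mistakes are counted only on i.i.d.\ sequences, and even if $I_\A(m)$ is allowed to grow as $o(\log m)$. This growth condition is sharp: with logarithmic growth, fewer than $3d/2$ mistakes suffice.

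Theorem~\ref{thm:upper} shows that no class is much worse:
\begin{align}
\optf(\HH)<13d
\end{align}
whenever $\HH$ has Littlestone dimension $d\geq1$. We do not determine the best constant for general classes, which lies between $2$ and $13$. We also leave open whether $O(d)$ mistakes are always compatible with $\mathrm{poly}(d)$ bits.

Section~\ref{sec:rel} discusses earlier work and Section~\ref{sec:pre} collects definitions and tools. The two theorems are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:aff} gives the matching learners for affine subspaces.

\section{Related Work}\label{sec:rel}

The quantity $I(S;\A(S))$ bounds the generalization error~\cite{XR,BMNSY}, and lower bounds for thresholds appear in~\cite{BMNSY,LM}. The bounds of~\cite{PNG}, about $2^d$ bits in general and about $\log d$ bits for affine subspaces, use the globally stable learner of~\cite{BLM}. Bounded information is related to other notions of stability in~\cite{zoo}. For differentially private learning, the sample complexity was reduced to $\mathrm{poly}(d)$ in~\cite{GGKM} and to $O(d\log d)$ in~\cite{MY}. Lines and subspaces are studied under privacy in~\cite{FX,KMMST,MY}. All of these results concern batch learning.

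The closest online results are those on private online learning~\cite{GL,Lyu,Sanyal}. There the mistake bounds grow with the length of the sequence, and lower bounds of this form are known~\cite{DSS,CLNSS}. To our knowledge, neither a lower bound above $d$ nor a general finite upper bound was known for $\optf$.

Our general learner builds on the rank function of Moran and Yan~\cite{MY}, who also trade rank against empirical errors. The extraction step in Lemma~\ref{lem:basis} adapts the good sets of Malliaris and Shelah~\cite{MS}, as used in~\cite{MY}. Lemma~\ref{lem:lies} is a standard count from online learning with wrong labels~\cite{AL,BPS}. The new ingredient is a potential that applies the rank to all leaves of a mistake tree at once.

\section{Preliminaries}\label{sec:pre}

\subsection{Information Complexity of Learning}

A learner maps each finite sample to a possibly random hypothesis in $\{0,1\}^\X$. Both \eqref{eq:info} and \eqref{eq:mist} depend only on the law of each $\A(S)$, so learners with a random internal state are covered. We write $L_D(h)$ for the true error of $h$, $\err_Z(h)$ for the \emph{number} of its errors on a sample $Z$, and $Z+z$ for $Z$ followed by the example $z$. A sample or distribution is realizable if some $c\in\HH$, the target, has no error on it. To avoid questions of measurability, data distributions are discrete. Logarithms are in base $2$.

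In~\cite{PNG} the learner may be chosen after the sample size. We fix the learner first, as the online setting requires, so our upper bounds also hold in the sense of~\cite{PNG}.

We use three standard inequalities. First, if $V\to S\to\A(S)$ is a Markov chain, then
\begin{align}\label{eq:cond}
I(S;\A(S))=I(S,V;\A(S))\geq I(S;\A(S)\mid V).
\end{align}
Second, let $B_1,\dots,B_k$ be independent and let $B_{-i}$ denote all of them but $B_i$. Independence gives $I(B_i;Y\mid B_{<i})\leq I(B_i;Y\mid B_{-i})$. The chain rule then yields a form of Han's inequality~\cite{Han}:
\begin{align}\label{eq:han}
I(B_1,\dots,B_k;Y)\leq\sum_i I(B_i;Y\mid B_{-i}).
\end{align}
Third, let $h$ be a random hypothesis, $X$ a random point, and $X'$ a copy of $X$ independent of $(X,h)$. For $t\geq1$,
\begin{align}\label{eq:dv}
\Pr(h(X)=1)\log t\leq I(X;h)+2t\Pr(h(X')=1).
\end{align}
This follows from the Donsker--Varadhan inequality for the function $h(x)\log t$ and the bound $\log(1+u)\leq 2u$.

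\subsection{Online Learning and the Littlestone Dimension}

A tree of depth $q$ is a complete binary tree whose internal nodes carry points of $\X$. Each $v\in\{0,1\}^q$ specifies a path, which we read as a sample with labels $v$. The Littlestone dimension $\Ldim(V)$ of a class $V$ is the largest depth of a tree all of whose paths are realizable by $V$, and $\Ldim(\emptyset)=-1$.

For nonempty $V$ of finite dimension, the hypothesis $\SOA(V)$ gives each $x$ a label $y$ maximizing $\Ldim\{f\in V:f(x)=y\}$. For every $x$, the members of $V$ that disagree with $\SOA(V)$ at $x$ form a class of smaller dimension than $V$~\cite{LD}.

\begin{example}
A \emph{flat} is an affine subspace of $\RR^\ell$. Its \emph{rank} is its dimension plus one, and the empty flat has rank $0$. For $\ell\geq d\geq2$, let $\Aff_d$ consist of the indicators of flats of rank at most $d$. This is the class $\HH_{d-1,\ell}$ of~\cite{PNG}, and $\Ldim(\Aff_d)=d$.
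\end{example}

A \emph{conservative} learner is a deterministic learner that stores the sequence $Z$ of examples on which it erred and outputs a hypothesis $h_Z$ depending only on $Z$.

\begin{definition}
A conservative learner is \emph{$L$-insensitive} if the following holds for every target $c\in\HH$ and all $i\leq t$. Among the stored sequences of length $t$ that can arise under $c$, those with prescribed entries outside position $i$ yield at most $L$ distinct hypotheses.
\end{definition}

\subsection{A Littlestone Class Admits a Level Function}

Let $\Ldim(\HH)=d\geq1$. For $f\in\{0,1\}^\X$ and $U\subset\X$, let $\HH[f,U]$ be the set of members of $\HH$ that agree with $f$ on $U$. Following~\cite{MY}, put $\FF_{-1}=\{0,1\}^\X$, and for $0\leq r\leq d$ let $\FF_r$ consist of those $f\in\FF_{r-1}$ for which
\begin{align}
\Ldim(\HH[f,U])\geq r\quad\text{whenever }|U|\leq d+1-r .
\end{align}
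Write $\FF=\FF_0$. The \emph{level} $\rho(f)$ of $f\in\FF$, called its rank in~\cite{MY}, is the largest $r$ with $f\in\FF_r$. The next lemma is essentially from~\cite{MY}.

\begin{lemma}\label{lem:level}
We have $\HH\subset\FF$ and $\Ldim(\FF)=d$. If on every set of at most $d+1$ points $g$ agrees with two distinct functions of level $r$, then $g\in\FF$ and $\rho(g)>r$.
\end{lemma}

\begin{proof}
The inclusion is clear. A path of length $d+1$ that is realizable by $\FF$ is realizable by $\HH$, so $\Ldim(\FF)=d$.

Agreement with one function of level $r$ on each such set already gives $g\in\FF_r$. Let $|U|\leq d-r$. Choose $f,f'$ of level $r$ that agree with $g$ on $U$ and differ at some $x$. The classes $\HH[f,U\cup\{x\}]$ and $\HH[f',U\cup\{x\}]$ have dimension at least $r$, so $\HH[g,U]$ has dimension at least $r+1$. The case $U=\emptyset$ shows that $r+1\leq d$. Hence $g\in\FF_{r+1}$.
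\end{proof}

\section{Finite Information Complexity Costs a Constant Factor}\label{sec:main}

We begin with the lower bound.

\begin{theorem}\label{thm:lower}
Let $\A$ be a possibly randomized learner for $\Aff_d$ with $\mist(\A)<2d-1$.
\begin{enumerate}
\item If $\A$ is deterministic, then $I_\A(m)=\infty$ for some $m\leq 2d-2$.
\item In every case, $\limsup_{m\to\infty}I_\A(m)/\log m>0$.
\end{enumerate}
\end{theorem}

Section~\ref{sec:lower} contains the proof. We now describe a learner for an arbitrary class of dimension $d\geq1$. Let $Q=13d$.

\begin{definition}\label{def:conf}
A \emph{configuration} of depth $q\in\{0,\dots,Q\}$ is a family $(f_v,b_v)_{v\in\{0,1\}^q}$, with $f_v\in\FF$ and $b_v\in\{0,\dots,2d\}$, that has the following property. For every $U\subset\X$ with $|U|\leq Q-q$, there are a tree of depth $q$ and functions $c_v\in\FF$ such that each $c_v$ agrees with $f_v$ on $U$ and makes at most $b_v$ errors on the path $v$.

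The configuration \emph{fits} a sample $Z$ if
\begin{align}\label{eq:fit}
b_v+\err_Z(f_v)\leq 2\rho(f_v)\quad\text{for all }v .
\end{align}
Let $\Phi(Z)$ be the largest depth of a configuration that fits $Z$, or $-1$ if there is none.
\end{definition}

Each $f_v$ thus has a budget of twice its level, from which it pays for its past errors and for the errors on its path. Algorithm $\A_\Phi$ uses $\Phi$ in the way that the standard optimal algorithm uses the Littlestone dimension.

\begin{algorithm}
\caption{Algorithm $\A_\Phi$}
\begin{algorithmic}
\Require A sample $S$
\State Define $h_Z(x)=1$ if and only if $\Phi(Z+(x,1))=\Phi(Z)$
\State $Z\gets$ the empty sample
\For{each example $(x,y)$ of $S$, in order}
\If{$h_Z(x)\neq y$}
\State $Z\gets Z+(x,y)$
\EndIf
\EndFor
\State Output $h_Z$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $\HH$ have Littlestone dimension $d\geq1$. Then $\A_\Phi$ PAC learns $\HH$ and satisfies
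\begin{align}
\mist(\A_\Phi)<13d,\qquad \sup_m I_{\A_\Phi}(m)\leq 2^{O(d)} .
\end{align}
\end{theorem}

The proof is in Section~\ref{sec:upper}. As a by-product, it gives a PAC learner that reveals $2^{O(d)}$ bits and uses only $O((d+\log(1/\delta))/\epsilon)$ examples. The sample size in~\cite{PNG} is doubly exponential in $d$.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

\begin{proof}[Proof of item 1]
Suppose that $I_\A(m)<\infty$ for all $m\leq 2d-2$. We maintain a realizable sample $S$ on which every prediction is wrong, whose positive points span a flat $W$ of rank $j$, and whose length is at least $2j$. Initially $S$ is empty and $j=0$.

While $\A(S)$ labels some point outside $W$ by $1$, append that point with label $0$. This stops because $\mist(\A)$ is finite. Afterwards every $(x,1)$ with $x\notin W$ is a mistake. Since $\ell\geq d$, we can extend $W$ by generic points, up to rank $d$, without capturing a negative point of $S$. If $j=d-1$, one such point brings the number of mistakes to at least $2d-1$, a contradiction.

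If $j\leq d-2$, choose a line $\Lambda$ such that $\aff(W,\Lambda)$ has rank $j+2$ and contains no negative point of $S$. The samples $S+(x,1)$, $x\in\Lambda$, have a common target. They consist of mistakes, so their length $m$ is at most $2d-2$.

These samples cannot all yield different hypotheses. Otherwise, mix the uniform distribution on $S$ (if $S$ is nonempty) equally with the uniform distribution on $N$ positive examples from $\Lambda$. With a probability $p>0$ that does not depend on $N$, we draw $S$ followed by one of these $N$ examples. By \eqref{eq:cond}, $I_\A(m)\geq p\log N$ for every $N$.

So two distinct points $x,x'\in\Lambda$ yield the same hypothesis $h$. If $h(x)=0$, append $(x,1),(x,1)$. If $h(x)=1$, append $(x',1),(x,0)$, which is realizable because $x\notin\aff(W,x')$. In both cases we gain two mistakes and $j$ grows by one.
\end{proof}

\begin{proof}[Proof of item 2]
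Suppose that $I_\A(m)=o(\log m)$, and let $m_0$ be such that $I_\A(m)$ is finite for $m\geq m_0$. We introduce $d$ random positive points on widely separated time scales, among many negative points. The learner will miss the first occurrence of each of them, and the second occurrence of all but the last.

Fix an integer $K\geq1$ and let $n\to\infty$. All $o(\cdot)$ terms below refer to this limit. For $1\leq j\leq d$ put
\begin{align}
w_j=n^{-j},\quad T_j=Kn^j,\quad T=T_d,\quad N=T^2,
\end{align}
and let $w_0=1-\sum_{j\geq1}w_j\geq1/2$.

\smallskip
\noindent\textit{The grids.}
Take $a_j,u_j,v_j\in\RR^\ell$, $1\leq j\leq d$, with algebraically independent coordinates. Define
\begin{align}
P_j=\{a_j+su_j+tv_j:\ s,t\in\{1,\dots,N\}\}
\end{align}
and $P=\bigcup_jP_j$. Select affinely independent points from each grid, at most $d+1$ in total. Then the whole selection is affinely independent. Indeed, since $\ell\geq d$, this is true for some values of $a_j,u_j,v_j$, so a minor witnessing it is a nonzero integer polynomial in their coordinates. Hence the grids are disjoint, and for any $x_i\in P_i$ the following hold.
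\begin{itemize}
\item[(a)] The flat $\aff(x_1,\dots,x_d)$ contains no other point of $P$.
\item[(b)] If $j<d$ and $\Lambda$ is a row or column of $P_j$, then $\aff(x_1,\dots,x_{j-1},\Lambda)$ has rank at most $d$ and meets $P$ only in $\{x_1,\dots,x_{j-1}\}\cup\Lambda$.
\end{itemize}

\smallskip
\noindent\textit{The random sequence.}
Draw $X_j\in P_j$ uniformly and independently. Each of $T$ rounds independently receives type $j\in\{0,\dots,d\}$ with probability $w_j$. A round of type $j\geq1$ shows $(X_j,1)$. A round of type $0$ shows a fresh uniform point of $P$ with label $0$.

By (a), the sequence is realizable unless a round of type $0$ shows some $X_j$, which has probability at most $T/N^2$. So the expected number $\mu$ of mistakes satisfies
\begin{align}\label{eq:mu}
\mu\leq\mist(\A)+T^2/N^2\leq 2d .
\end{align}
Let $h_m$ be the hypothesis after $m$ rounds, and let $Y_j\in P_j$ be uniform and independent of everything else. Each round shows a fresh negative point of $P_j$ with probability at least $1/(2d)$. Therefore
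\begin{align}\label{eq:sparse}
\sum_{m<T}\Pr(h_m(Y_j)=1)\leq 2d\mu\leq4d^2 .
\end{align}

Call a round of type $j\geq1$ \emph{timely} if it is among the first $T_j$ rounds and no round of higher type precedes it. The number of rounds of type $j$ among the first $T_j$ tends to a Poisson variable of mean $K$. A higher type occurs among these rounds with probability at most $2K/n$. Thus the first two rounds of type $j$ exist and are timely with probability at least
\begin{align}\label{eq:timely}
1-(1+K)e^{-K}-o(1).
\end{align}

\smallskip
\noindent\textit{First occurrences.}
Given that type $j$ has not occurred in the first $m$ rounds, $X_j$ is uniform and independent of $h_m$. By \eqref{eq:sparse}, the probability that the first round of type $j$ is timely and predicted correctly is at most $4d^2w_j=o(1)$.

\smallskip
\noindent\textit{Information after one occurrence.}
Fix $j<d$ and $m<T$. Let $E_m$ be the event that exactly one of the first $m$ rounds has type $j$ and none has a higher type. On $E_m$, the \emph{frame} $\sigma$ records $X_1,\dots,X_{j-1}$, the first $m$ types, and the points shown in those of the first $m$ rounds that have type $0$. Given $\sigma$, the point $X_j$ is still uniform.

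Let $\sigma[x]$ be the sample obtained by placing $(x,1)$ in the round of type $j$. For $\Gamma\subset P_j$ let $J(\sigma,\Gamma)=I(x;\A(\sigma[x]))$, with $x$ uniform in $\Gamma$. We claim that
\begin{align}\label{eq:claim}
\mathbb{E}\big[\mathbf 1_{E_m}J(\sigma,P_j)\big]\leq 2I_\A(m)+2 .
\end{align}
Apply \eqref{eq:han} to the two grid coordinates of $x$. It shows that $J(\sigma,P_j)$ is at most twice the average of $J(\sigma,\Lambda)$ over the $2N$ rows and columns $\Lambda$. It therefore suffices to fix $\Lambda$, condition on $X_i=x_i$ for $i<j$, and bound the expectation of $\mathbf 1_{E_m}J(\sigma,\Lambda)$ by $I_\A(m)+1$.

Let $W=\aff(x_1,\dots,x_{j-1},\Lambda)$. Define a distribution $D'$ that draws $x_i$ with probability $w_i$ for $1\leq i<j$ (type $i$), a uniform point of $\Lambda$ with probability $w_j$ (type $j$), and otherwise a uniform point of $P$ (type $0$). All points are labeled by $W$, so $D'$ is realizable by (b).

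Call a frame \emph{clean} if none of its points of type $0$ lies in $W$. For $m$ draws from $D'$, let $V$ be their frame if the types satisfy $E_m$ and the frame is clean, and a dummy symbol otherwise. Given $V=\sigma$, the sample is $\sigma[x]$ with $x$ uniform in $\Lambda$. By \eqref{eq:cond},
\begin{align}
I_\A(m)\geq\sum_{\sigma\text{ clean}}\Pr\nolimits_{D'}(V=\sigma)\,J(\sigma,\Lambda).
\end{align}
Type $0$ has probability at least $w_0$ under $D'$, so each clean frame is at least as likely under $D'$ as in our random sequence. By (b), the other frames have total probability at most $m(N+d)/(dN^2)\leq T/N$. Since $J(\sigma,\Lambda)\leq\log N$, they contribute at most $T\log N/N\leq1$. This proves \eqref{eq:claim}.

\smallskip
\noindent\textit{Second occurrences.}
Apply \eqref{eq:dv} with $t=1/w_j$ conditionally on each frame, and average. By \eqref{eq:claim},
\begin{multline}
\Pr(E_m,\ h_m(X_j)=1)\cdot j\log n\\
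\leq 2I_\A(m)+2+\frac{2}{w_j}\Pr(h_m(Y_j)=1).
\end{multline}
The second round of type $j$ is timely and predicted correctly with probability $w_j\sum_{m<T_j}\Pr(E_m,\,h_m(X_j)=1)$. Let $B=\max_{m_0\leq m<T}I_\A(m)$, which is $o(\log n)$. By \eqref{eq:sparse} and $w_jT_j=K$, this probability is at most
\begin{align}
w_jm_0+\frac{K(2B+2)+8d^2}{j\log n}=o(1).
\end{align}

We have considered $d$ first occurrences and $d-1$ second occurrences. By \eqref{eq:mu} and \eqref{eq:timely},
\begin{align}
\mist(\A)\geq(2d-1)\big(1-(1+K)e^{-K}\big)-o(1).
\end{align}
Letting $n\to\infty$ and then $K\to\infty$ gives a contradiction.
\end{proof}

\textbf{Remark.} Given $X_1,\dots,X_d$, the random sequence is within total variation distance $T/N^2$ of an i.i.d.\ sample from a realizable distribution. So \eqref{eq:mu}, and with it item 2, remains true if $\mist(\A)$ is replaced by the supremum of the expected number of mistakes over i.i.d.\ realizable sequences.

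\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

The first lemma reduces the information bound to insensitivity. The next two bound the mistakes of $\A_\Phi$, and the last one yields its insensitivity.

\begin{lemma}\label{lem:entropy}
Let $\A$ be an $L$-insensitive conservative learner with at most $M$ mistakes. Run it on an infinite i.i.d.\ realizable sequence. Let $h_t$ be its hypothesis after $t$ mistakes, or its final hypothesis if it makes fewer. Then
\begin{align}
H(h_1,\dots,h_M)\leq M^2\log L .
\end{align}
Consequently, $I_\A(m)\leq M^2\log L+\log(M+1)$ for every $m$. Moreover, $\A$ PAC learns $\HH$.
\end{lemma}

\begin{proof}
Given the past, the $t$-th mistake $z_t$ is drawn from $D$ conditioned on an error of $h_{t-1}$. We may therefore generate $Y=(h_1,\dots,h_M)$ from independent infinite i.i.d.\ sequences $B_1,\dots,B_M$. If $L_D(h_{t-1})=0$, set $h_t=h_{t-1}$. Otherwise let $z_t$ be the first example of $B_t$ on which $h_{t-1}$ errs. Since $Y$ is a function of $B_1,\dots,B_M$, \eqref{eq:han} and the chain rule give
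\begin{align}
H(Y)\leq\sum_{i=1}^M\sum_{t=1}^M H(h_t\mid B_{-i},h_1,\dots,h_{t-1}).
\end{align}
In each term, either $L_D(h_{t-1})=0$ and $h_t$ is determined, or the conditioning determines every $z_s$ with $s\leq t$ and $s\neq i$. Then $h_t$ has at most $L$ possible values. So each term is at most $\log L$. Finally, $\A(S)$ is determined by $Y$ and an index in $\{0,\dots,M\}$, which bounds its entropy and hence $I_\A(m)$.

For the PAC guarantee, condition on the sequence of mistakes. The waiting times $G_1,G_2,\dots$ between them are independent geometric variables, so $g\Pr(G_i=g)\leq1$ for all $g$. Let $E$ be the event that $G_1+\dots+G_t=m+1$. Conditioning the $i$-th term on the other waiting times gives
\begin{align}
(m+1)\Pr(E)=\sum_{i\leq t}\mathbb{E}[G_i\mathbf 1_E]\leq t .
\end{align}
Summing over $t$, round $m+1$ is a mistake with probability at most $M^2/(m+1)$. This probability is $\mathbb{E}L_D(\A(S))$ for $|S|=m$, and Markov's inequality completes the proof.
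\end{proof}

\begin{lemma}\label{lem:lies}
No configuration has depth $Q$.
\end{lemma}

\begin{proof}
Otherwise, taking $U=\emptyset$, there is a tree of depth $Q$ in which every path $v$ has some $c_v\in\FF$ making at most $2d$ errors on it. We encode $v$ by walking along it with a class $V$, initially $\FF$. If $\SOA(V)$ predicts the current label of the path, write $\mathsf{o}$. If it does not, but $c_v$ does, write $\mathsf{a}$ and restrict $V$ to the functions with that label. In the remaining case write $\mathsf{b}$.

The resulting word determines $v$. It has at most $2d$ letters $\mathsf{b}$. It has at most $d$ letters $\mathsf{a}$, since each of them lowers $\Ldim(V)$ and $c_v$ stays in $V$. Give $\mathsf{o},\mathsf{a},\mathsf{b}$ the weights $1,1/10,1/5$, and weigh a word by the product over its letters. Each code word has weight at least $250^{-d}$, and all words of length $Q$ together have weight $(13/10)^Q$. Hence $(20/13)^{13}\leq250$. This is false, as $(20/13)^{13}>270$.
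\end{proof}

\begin{lemma}\label{lem:mistakes}
$\A_\Phi$ makes fewer than $Q$ mistakes on every realizable sequence.
\end{lemma}

\begin{proof}
If $Z$ has target $c$, then $(c,0)$ is a configuration of depth $0$ that fits $Z$. So $0\leq\Phi(Z)<Q$, and it suffices to show that each mistake lowers $\Phi$. Adding an example never raises $\Phi$. A mistake on $(x,1)$ therefore lowers it, by the definition of $h_Z$.

Suppose that a mistake on $(x,0)$ does not lower $q=\Phi(Z)$. Then for both $y\in\{0,1\}$ some configuration $(f^y_v,b^y_v)_v$ of depth $q$ fits $Z+(x,y)$. Put
\begin{align}
f_{yv}=f^y_v,\qquad b_{yv}=b^y_v+\mathbf 1[f^y_v(x)\neq y].
\end{align}
This family satisfies \eqref{eq:fit} for $Z$, and in particular $b_{yv}\leq2d$. Given $U$ with $|U|\leq Q-q-1$, apply Definition~\ref{def:conf} to both configurations with the set $U\cup\{x\}$, and join the two trees under a root labeled $x$. The function supplied for the path $yv$ agrees with $f_{yv}$ on $U\cup\{x\}$, so it makes at most $b_{yv}$ errors on that path. We have obtained a configuration of depth $q+1$ that fits $Z$, a contradiction.
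\end{proof}

\begin{lemma}\label{lem:basis}
For every sample $Z$ with $|Z|\leq Q$ there is a set $\mathcal C(Z)$ of at most $2^{2^{O(d)}}$ configurations with the following property. If $Z'$ is obtained by adding at most two examples to $Z$, and some configuration fits $Z'$, then a member of $\mathcal C(Z)$ of the same depth fits $Z'$.
\end{lemma}

\begin{proof}
Say that a configuration $(g_v,b_v)_v$ \emph{improves} a different configuration $(f_v,b_v)_v$ of the same depth if for every $v$ either $g_v=f_v$, or
\begin{align}
\rho(g_v)>\rho(f_v)\quad\text{and}\quad\err_Z(g_v)=\err_Z(f_v).
\end{align}
Improvement preserves fitting $Z'$. At a changed coordinate, the left side of \eqref{eq:fit} grows by at most $2$ and the right side by at least $2$. Improvement also raises $\sum_v\rho(f_v)$, so it cannot go on forever. We let $\mathcal C(Z)$ be the set of configurations that cannot be improved, and it remains to count them.

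\smallskip
\noindent\textit{Signatures.}
The signature of a configuration consists of its depth and the numbers $b_v$, $\rho(f_v)$ and $\err_Z(f_v)$ for all $v$. Put $k=2^Q$ and $R=kQ+2$. There are at most $(Q+1)^{3k+1}$ signatures. We show that each belongs to at most $R^{kd}$ members of $\mathcal C(Z)$, which proves the lemma.

\smallskip
\noindent\textit{Extracting a subfamily.}
Suppose that $\mathcal S\subset\mathcal C(Z)$ is a finite set of more than $R^{kd}$ configurations with one signature. For $\TT\subset\mathcal S$, let $\TT_v\subset\FF$ be the set of functions that occur in coordinate $v$. Choose a nonempty $\TT$ that maximizes
\begin{align}
|\TT|\cdot R^{-\sum_v\Ldim(\TT_v)} .
\end{align}
Comparison with $\mathcal S$ gives $|\TT|>1$, so some coordinate is not constant on $\TT$. By maximality, a subfamily of $\TT$ in which some coordinate has smaller dimension has at most $|\TT|/R$ members. With $g_v=\SOA(\TT_v)$, this has two consequences.
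\begin{itemize}
\item[(i)] For every $v$ and $x$, at most $|\TT|/R$ members have $f_v(x)\neq g_v(x)$.
\item[(ii)] If $|\TT_v|>1$, at most $|\TT|/R$ members share any given value of $f_v$.
\end{itemize}

\smallskip
\noindent\textit{An improvement.}
Let $|U|\leq Q$. By (i), at least $(1-kQ/R)|\TT|=2|\TT|/R$ members agree with $(g_v)_v$ on $U$ in all coordinates simultaneously. By (ii), these members take at least two values in every nonconstant coordinate. In such a coordinate, Lemma~\ref{lem:level} shows that $g_v\in\FF$ and that its level exceeds the common level of $\TT_v$. In a constant coordinate, $g_v$ is the only element of $\TT_v$.

The family $(g_v,b_v)_v$ is a configuration: for a given $U$, use the tree and the functions $c_v$ supplied by a member that agrees with it on $U$. Taking $U$ to be the set of points of $Z$ shows that $\err_Z(g_v)$ is the value in the signature. So $(g_v,b_v)_v$ improves every member of $\TT$, a contradiction.
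\end{proof}

We can now prove Theorem~\ref{thm:upper}. Fix all stored examples but one. Let $Z$ be the fixed examples and $z=(x,y)$ the remaining one. Its position is irrelevant, since $\Phi$ ignores order. Let $\mathcal G\subset\FF$ be the set of functions that occur in $\mathcal C(Z)$, so that $|\mathcal G|\leq2^{2^{O(d)}}$.

By Lemma~\ref{lem:basis}, the values $\Phi(Z+z)$ and $\Phi(Z+z+z')$, for all $z'$, depend on $z$ only through $y$ and the vector $(f(x))_{f\in\mathcal G}$. The same is then true of $h_{Z+z}$. The class $\mathcal G$ has VC dimension at most $d$, so these vectors form a class of VC dimension less than $2^{d+1}$~\cite{Assouad}. By the Sauer--Shelah lemma there are at most $(|\mathcal G|+1)^{2^{d+1}}$ of them.

Hence $\A_\Phi$ is $L$-insensitive with $\log L=2^{O(d)}$. The theorem follows from Lemmas~\ref{lem:entropy} and~\ref{lem:mistakes}.\hfill$\square$

\smallskip
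\textbf{Remark.} Littlestone~\cite{L89} converts a conservative learner with $M$ mistakes into a PAC learner that uses $O((M+\log(1/\delta))/\epsilon)$ examples. The conversion runs the learner on a prefix of the sample and uses the rest to select one of $h_0,\dots,h_M$. By Lemma~\ref{lem:entropy}, the selected hypothesis has entropy at most $M^2\log L+\log(M+1)$. Applied to $\A_\Phi$, this gives the by-product stated after Theorem~\ref{thm:upper}.

\section{Matching Upper Bounds for $\Aff_d$}\label{sec:aff}

The next proposition shows that neither $2d-1$ nor the order $\log m$ can be increased in Theorem~\ref{thm:lower}. Note that $3d/2\leq2d-1$ for $d\geq2$.

\begin{prop}
The class $\Aff_d$ has
\begin{enumerate}
\item a deterministic PAC learner with $\mist(\A)\leq2d-1$ and $I_\A(m)\leq8d^3$ for all $m$;
\item a randomized learner with $\mist(\A)<3d/2$ and $I_\A(m)=O(d^3+d\log m)$.
\end{enumerate}
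In particular, $\optf(\Aff_d)=2d-1$.
\end{prop}

\begin{proof}
\textit{The deterministic learner.}
Call an entry of a sequence $Z$ of points \emph{redundant} if it lies in the affine hull of the other entries. The \emph{core} of $Z$ is the hull of its redundant entries, which in matroid terms is the span of its circuits. The learner is conservative. It outputs the indicator of $\aff(Z)$ if this flat has rank $d$, and the indicator of the core otherwise. The output flat lies in the target, so all mistakes are on positive points. Once the rank is $d$, the output is the target.

A mistake with $x\notin\aff(Z)$ raises the rank of $\aff(Z)$, so there are at most $d$ mistakes of this first kind. A mistake with $x\in\aff(Z)$ adds a redundant entry outside the core. Redundant entries stay redundant, so it raises the rank of the core, to a value of at most $d-1$. There are at most $d-1$ mistakes of this second kind.

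Now fix all entries but one, $x$. If $x$ is redundant, it is an affine combination of some of the other entries with nonzero coefficients, and those entries are redundant as well. So whether or not $x$ is redundant, the core is spanned by a subset of the fixed entries. The output is one of these at most $2^{2d-2}$ flats, or the target. The learner is therefore $4^d$-insensitive. By Lemma~\ref{lem:entropy} it is a PAC learner, and its output has entropy at most $2d(2d-1)^2+\log(2d)\leq8d^3$.

\smallskip
\noindent\textit{The randomized learner.}
We hash the entries outside the core, as in private learners for point functions~\cite{BNS}. Run the first learner in the background, and follow it once $\aff(Z)$ has rank $d$. Before that, after $m$ examples, color all flats independently and uniformly with $n_m=4d(m+1)^2$ colors. Let $C$ be the core. Label $x$ by $1$ if $x\in C$, or if $\aff(C,x)$ has the color of $\aff(C,x_i)$ for some entry $x_i\notin C$. Such entries are not redundant, so there are fewer than $d$ of them.

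The coloring is independent of $S$. Given the coloring, the output is determined by the background hypothesis and fewer than $d$ colors. Hence $I_\A(m)\leq8d^3+d\log(n_m+1)$.

If $x$ is negative, then $\aff(C,x)$ differs from every $\aff(C,x_i)$. The expected number of mistakes on negative points is thus at most $\sum_{m\geq0}d/n_m<1/2$.

A mistake on a positive point $x$ is also a mistake of the background learner. Consider a background mistake of the second kind that raises the rank of the core by exactly one. Write $x$ as an affine combination of entries with nonzero coefficients. One of these entries, $x_i$, lies outside $C$, and both $x$ and $x_i$ lie in the new core. So $\aff(C,x)=\aff(C,x_i)$, and the randomized learner is correct on $x$. At most $(d-1)/2$ mistakes of the second kind raise the rank by two or more. The expected total is therefore less than $d+(d-1)/2+1/2=3d/2$.
\end{proof}

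\end{document}
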